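\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\Or}{\mathcal{O}}

\title{Local Maxima of the Entrywise $\ell_4$ Norm\\
on the Orthogonal Group: A One-Variable Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Boumal and Jin that every local
maximizer of $Q\mapsto\sum_{i,j}q_{ij}^4$ on the orthogonal group is a signed
permutation matrix. We obtain the full statement, including an explicit
rank-two direction of positive curvature at each of the remaining stationary
points. The idea is to parametrize a plane rotation by one matrix entry
instead of by its angle. Everything outside the row and column of that entry
then moves affinely, so its contribution is convex and can be discarded. What
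is left is the quartic $x^4+\kappa(1-x^2)^2$. The proof needs no Lagrange
multipliers, Hessian formula, case distinction, or reduction in dimension.
\end{abstract}

For a vector or matrix $X$, we write $\lVert X\rVert_p^p$ for the sum of the
$p$th powers of the magnitudes of its entries. The objective is
\[
 f_r(Q)=\lVert Q\rVert_4^4,\qquad Q=(q_{ij})\in\Or(r).
\]
A point $Q$ is \emph{stationary} if $t\mapsto f_r(Qe^{t\Omega})$ has
derivative zero at $t=0$ for every skew-symmetric $\Omega$.

\section{Problem formulation and main result}

It is easy to see that the global maximizers of $f_r$ are the signed
permutation matrices. The difficulty is to find a direction of positive
curvature at every other stationary point, with no description of these points
at hand.

We reduce this to calculus in one variable. Fix an entry $q$ of $Q$ with
$0<|q|<1$, called the pivot. There is a plane rotation along which the
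objective, as a function of the current value $x$ of that entry, equals
\[
 x^4+\kappa(1-x^2)^2+(\text{a convex function of }x)
\]
for a constant $\kappa>0$. If $q$ has the largest magnitude in its row and
column, then $\kappa(1-q^2)\le2q^2$, and so the second derivative at $x=q$ is
at least $4q^2$. This holds whether or not $Q$ is stationary.

The complete proof occupies Sections~\ref{sec:rotation}
and~\ref{sec:main-proof}. The table compares it with Jin's
proof~\cite{Jin2026}.

\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & In \cite{Jin2026}, with $M=(q_{ij}^2)$ & Here \\
\midrule
First order & symmetry of a multiplier matrix & one scalar derivative vanishes \\
Second order & full Hessian, identity involving $MM^\top M$ & differentiate a quartic twice \\
Positivity & split a double sum, then two cases & one inequality \\
Entries $\pm1$ & pass to a smaller stationary block & no separate step \\
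Strict maxima & Hessian at the identity & the maximizers form a finite set \\
\bottomrule
\end{tabular}
\end{center}

\section{Related work}

Zhai et al.~\cite{Zhai2020} studied $f_r$ in connection with dictionary
learning. They determined its global maximizers and conjectured that it has no
other local maximizers. Boumal~\cite{Boumal} proved the conjecture in its
strict-saddle form. Jin~\cite{Jin2026} gave an independent proof with an
explicit direction and a curvature bound, and Theorem~\ref{thm:main} is Jin's
formulation. We were unable to consult Boumal's post and know it only through
the account in~\cite{Jin2026}. Our step-by-step comparison is therefore with
Jin's proof alone.

Three ingredients below come from~\cite{Jin2026}: the choice of a largest
nonunit entry as pivot, the rank-two direction attached to it, and the bound
on the fourth powers in its row and column. The block
form~\eqref{eq:block} is essentially the classical CS decomposition with a
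$1\times1$ corner; see Paige and Wei~\cite{PaigeWei1994}. What we add is to
follow the rotation exactly and to take the pivot entry as the variable, so
that convexity replaces the Hessian computation. No result from these sources
is assumed.

\section{Main theorem}

\begin{theorem}[Boumal; Jin]\label{thm:main}
The following hold for each $r\ge1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The maximum of $f_r$ on $\Or(r)$ is $r$, and it is attained precisely at
the signed permutation matrices.
\item Each signed permutation matrix is a strict local maximizer.
\item At any other stationary point $Q$, an explicit skew-symmetric matrix
$\Omega$ of rank two satisfies
\[
 \left.\frac{d^2}{dt^2}f_r\bigl(Qe^{t\Omega}\bigr)\right|_{t=0}>0.
\]
\end{enumerate}
In particular, $Q$ is a local maximizer if and only if it is a signed
permutation matrix.
\end{theorem}

The matrix $\Omega$ is defined in~\eqref{eq:omega}, and
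\eqref{eq:omega-original} gives it in the original coordinates.

\section{Rotation formula}\label{sec:rotation}

Let $Q\in\Or(r)$ have $|q_{11}|<1$, and put $q_{11}=\cos\theta$ with
$0<\theta<\pi$. The first row and column have length one, so there are unit
vectors $u,v\in\mathbb R^{r-1}$ and a matrix $W$ such that
\begin{equation}\label{eq:block}
 Q=\begin{pmatrix}
 \cos\theta&\sin\theta\;u^\top\\
 -\sin\theta\;v&W+\cos\theta\;vu^\top
 \end{pmatrix}.
\end{equation}
The inner products of the first row with the other rows form the vector
$\sin\theta\;Wu$. Hence $Wu=0$.

Consider the rotation in the plane spanned by $(1,0)$ and $(0,u)$:
\begin{equation}\label{eq:omega}
 \Omega=\begin{pmatrix}0&u^\top\\-u&0\end{pmatrix},
 \qquad
 e^{t\Omega}=\begin{pmatrix}
 \cos t&\sin t\;u^\top\\
 -\sin t\;u&I-uu^\top+\cos t\;uu^\top
 \end{pmatrix}.
\end{equation}
Multiplying the blocks and using $u^\top u=1$ and $Wu=0$, we find that the
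angles add:
\[
 Qe^{t\Omega}=\begin{pmatrix}
 \cos(\theta+t)&\sin(\theta+t)\,u^\top\\
 -\sin(\theta+t)\,v&W+\cos(\theta+t)\,vu^\top
 \end{pmatrix}.
\]
Set $\kappa=\lVert u\rVert_4^4+\lVert v\rVert_4^4$. Summing fourth powers
block by block gives
\begin{equation}\label{eq:g}
 \boxed{
 f_r(Qe^{t\Omega})=g\bigl(\cos(\theta+t)\bigr),
 \qquad
 g(x)=x^4+\kappa(1-x^2)^2+\lVert W+x\,vu^\top\rVert_4^4.}
\end{equation}

\section{Main proof: convexity in the pivot entry}\label{sec:main-proof}

\subsection{Positive curvature at a largest nonunit entry}

Suppose that $Q\in\Or(r)$ is not a signed permutation. Then it has entries
outside $\{0,\pm1\}$; among these, let $q$ have the largest magnitude. The row
and column of $q$ are unit vectors and $q\ne0$, so they contain no $\pm1$.
Thus all their entries have magnitude at most $|q|$. Permuting rows and
columns preserves $f_r$ and only conjugates the directions $\Omega$, so we may
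assume $q=q_{11}$ and use Section~\ref{sec:rotation}.

The choice of $q$ gives $(1-q^2)u_k^2\le q^2$ and $(1-q^2)v_k^2\le q^2$ for
all $k$. Multiply these by $u_k^2$ and $v_k^2$, respectively, and sum:
\begin{equation}\label{eq:kappa}
 \kappa(1-q^2)\le2q^2.
\end{equation}
The last term of $g$ is a sum of fourth powers of affine functions of $x$, so
it is convex. Therefore
\begin{equation}\label{eq:convex}
 g''(q)\ \ge\ 12q^2-4\kappa(1-3q^2)
 \ \ge\ 12q^2-4\kappa(1-q^2)\ \ge\ 4q^2.
\end{equation}
If $Q$ is stationary, then $g'(q)\sin\theta=0$ by~\eqref{eq:g}, so $g'(q)=0$.
The chain rule now yields
\begin{equation}\label{eq:curvature}
 \left.\frac{d^2}{dt^2}f_r(Qe^{t\Omega})\right|_{t=0}
 =g''(q)\sin^2\theta\ \ge\ 4q^2(1-q^2)>0.
\end{equation}
This proves (iii).

\subsection{Global and strict maximality of signed permutations}

Since $|q_{ij}|\le1$, we have $f_r(Q)\le\sum_{i,j}q_{ij}^2=r$. Equality means
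that all entries lie in $\{0,\pm1\}$, that is, $Q$ is a signed permutation.
This proves (i). There are finitely many global maximizers, so each has a
neighborhood containing no other, which proves (ii). Finally, a local
maximizer is stationary and has no direction of positive curvature, so by
(iii) it is a signed permutation. \qed

\section{Edge cases and degeneracies}

The proof is complete, and the following cases serve only as checks.

\begin{enumerate}[label=\textup{(\alph*)}]
\item \textbf{Small dimensions.}
For $r=1$, part (iii) is vacuous and both points of $\Or(1)$ are isolated. For
$r=2$ we have $W=0$ and $\kappa=2$, so \eqref{eq:g} reduces to
$g(\cos\theta)=2\cos^4\theta+2\sin^4\theta$, as it should.

\item \textbf{Zeros, ties, and direct sums.}
We used only that $0<|q|<1$ and that no entry in the row or column of $q$ has
larger magnitude. Any such entry can be the pivot, whatever the support of $Q$.

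\item \textbf{Hadamard matrices.}
If $r\ge2$ and all $q_{ij}^2=1/r$, then $\kappa=2/(r-1)$ and the convex term
contributes $12/r$ to $g''(q)$. The curvature in~\eqref{eq:curvature} is then
exactly $16/r$, in agreement with~\cite{Jin2026}.
\end{enumerate}

\section{Proof scope and technical checks}

The shorter argument retains Jin's quantitative information and is not tied to
the exponent four.

\begin{enumerate}[label=\arabic*.]
\item \textbf{The direction in the original coordinates.}
For the pivot $q_{ij}$, undoing the permutations turns~\eqref{eq:omega} into
\begin{equation}\label{eq:omega-original}
 \Omega=\frac{e_je_i^\top Q-Q^\top e_ie_j^\top}{\sqrt{1-q_{ij}^2}},
\end{equation}
which is Jin's direction up to sign.

\item \textbf{The curvature bound.}
Put $m=q^2$. By the first inequality in~\eqref{eq:convex}, the curvature
in~\eqref{eq:curvature} is at least $12m(1-m)-4(1-3m)\kappa(1-m)$. This
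expression is affine in $\kappa(1-m)$, which lies in $[0,2m]$
by~\eqref{eq:kappa}. Evaluating at the two endpoints recovers the bound
of~\cite{Jin2026}:
\[
 \left.\frac{d^2}{dt^2}f_r(Qe^{t\Omega})\right|_{t=0}
 \ge4\min\{3m(1-m),\,m(1+3m)\}.
\]

\item \textbf{Other exponents.}
Theorem~\ref{thm:main} also holds for $\lVert Q\rVert_p^p$, for every real
$p\ge3$. With $\kappa=\lVert u\rVert_p^p+\lVert v\rVert_p^p$, the function
in~\eqref{eq:g} becomes
\[
 g(x)=|x|^p+\kappa(1-x^2)^{p/2}+\lVert W+x\,vu^\top\rVert_p^p.
\]
It is $C^2$ on $(-1,1)$ and its last term is convex.
Inequality~\eqref{eq:kappa} becomes $\kappa(1-q^2)^{p/2-1}\le2|q|^{p-2}$, so
\begin{align*}
 g''(q)&\ge p(p-1)|q|^{p-2}-p\kappa(1-q^2)^{p/2-1}
        +p(p-2)\kappa q^2(1-q^2)^{p/2-2}\\
       &>p(p-3)|q|^{p-2}\ge0.
\end{align*}
The rest of the proof is unchanged.
\end{enumerate}

\end{document}
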